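\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{From a Dual Slack to a Better Corner Point:\\ A Short Proof of the Smart Perturbation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbing the objective of a linear program is one way to pass from an interior-point solution to a vertex. Ge, Wang, Xiong, and Ye proved that a perturbation below an explicit threshold, computed at a point of the central path, leads to a solution at least as good as that point. Their proof rests on an ellipsoidal containment theorem for self-concordant barriers. We give an elementary proof that consists of a normalization and one chain of inequalities. It writes the objective in terms of the positive dual slack, so that the perturbation becomes a relative error in positive costs. The proof needs no auxiliary lemma, improves the constant $n+2\sqrt n+1$ to $n+\sqrt n+1$, and shows that the objective strictly decreases. Variants of the same chain give a guarantee away from the central path and the best possible constant, $\sqrt{n(n-1)}$ for $n\ge2$.
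\end{abstract}

\noindent\textit{Key words:} linear programming; crossover; interior-point method; central path; perturbation

\section{Introduction}\label{sec:intro}

Many uses of a linear program (LP), including branching, cut generation, and warm starts of the simplex method, call for a \emph{basic feasible solution} (BFS), that is, a vertex of the feasible set. An interior-point method stops short of the boundary, so solvers follow it with a \emph{crossover} procedure that moves to a vertex. A basic question about any such procedure is whether it preserves the objective value that the interior-point method has already reached.

\subsection{Guarantees for Perturbation Crossover}

\paragraph{Crossover by perturbation.}
\citet{megiddo} showed how to recover an optimal basis from an optimal primal-dual pair, and \citet{mehrotra} proposed perturbing the objective so that a single vertex is optimal. \citet[Theorem~1, Section~4.2]{gwxy} gave the latter approach a guarantee. They proved that no solution of the perturbed problem is worse, in the original objective, than a given central-path point, provided that the scaled perturbation is shorter than the scaled and projected objective divided by $n+2\sqrt n+1$. They call such a perturbation \emph{smart}. In a related direction, \citet{yildirim} bounded the data perturbations from which one interior-point iteration can recover.

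\paragraph{The existing proof.}
The only earlier proof of this guarantee that we know is that of \citet{gwxy}. It first encloses the sublevel set of the central-path point in an ellipsoid, by a theorem on self-concordant barriers from \citet{nesterov}. The perturbed solution is not yet known to lie in this sublevel set, so the proof argues by contradiction and uses convexity to pass to the bounding level hyperplane. It then estimates the values of two auxiliary minimization problems, one through the outer ellipsoid and the other through an inner one.

For polytopes, the outer ellipsoid also has an elementary derivation, which goes back to \citet{sonnevend}; see \citet[Section~8.5.3]{boyd}, and see \citet{zhang} for recent sharp bounds under quadratic constraints. Substituting that derivation removes self-concordance from the first step and leaves the other steps in place.

\subsection{Our Contributions}

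We consider the LP
\begin{equation}\label{eq:lp}
\min\ c^\top x\quad\text{s.t.}\quad x\in\mathcal F:=(x_0+L)\cap\mathbb R^n_+,
\end{equation}
where $L$ is a linear subspace of $\mathbb R^n$, together with the perturbed problem
\begin{equation}\label{eq:plp}
\min\ (c+p)^\top x\quad\text{s.t.}\quad x\in\mathcal F .
\end{equation}
This form covers both a standard-form primal problem and its dual written in the slack variables.

\begin{itemize}
\item We give a direct proof of the smart perturbation theorem, with a weaker hypothesis and a stronger conclusion (Theorem~\ref{thm:main}). We bound the perturbed objective from below by a multiple of the original one. This bound holds on the whole nonnegative orthant, so it applies at once to the perturbed solution. The outer ellipsoid, the passage to a level hyperplane, and the two auxiliary problems are then unnecessary.

\item We use the same argument to treat arbitrary strictly feasible primal-dual pairs (Proposition~\ref{prop:noncentral}) and to find the optimal constant (Proposition~\ref{prop:sharp}). Neither result is needed for Theorem~\ref{thm:main}.
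\end{itemize}

The ingredients are classical. Our comparison point is the affine-scaling step of \citet{dikin}, which \citet{gwxy} use for the same purpose. That the dual slack makes the objective a weighted sum of nonnegative variables is also the fact behind the elementary ellipsoid bound. Controlling a loss of optimality by relative errors in nonnegative costs is a standard device in sensitivity analysis; see, for example, \citet{oguz}. Our contribution is to apply this device to the dual slack, in place of the sublevel-set geometry.

\subsection{Outline}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:ext} presents the two extensions. The proof of Proposition~\ref{prop:sharp} is in Appendix~\ref{app:sharp}.

\subsection{Notation}
We write $e$ for the all-one vector, $e_i$ for the $i$-th coordinate vector, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are componentwise. For a subspace $M$, the orthogonal complement is $M^\perp$ and the orthogonal projection onto $M$ is $P_M$. For a point $x^k$, we set $X_k:=\operatorname{diag}(x^k)$.

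\section{Preliminaries}\label{sec:prelim}

\paragraph{Central path.}
A pair $(x^k,s^k)$ is \emph{strictly feasible} for \eqref{eq:lp} if
\[
x^k\in\mathcal F,\qquad c-s^k\in L^\perp,\qquad x^k>0,\qquad s^k>0 .
\]
When $L$ is the null space of a matrix $A$, the second condition is the usual dual constraint $A^\top y+s^k=c$ for some $y$. The point $x^k$ is \emph{on the central path} if it belongs to a strictly feasible pair with $X_ks^k=\mu e$ for some $\mu>0$.

\paragraph{Projected objective.}
For a feasible point $x^k>0$, we write
\[
g:=P_{X_k^{-1}L}(X_kc),\qquad \gamma:=\|g\| .
\]
In this notation, the theorem of \citet{gwxy} reads as follows: if $x^k$ is on the central path and $\|X_kp\|<\gamma/(n+2\sqrt n+1)$, then an optimal solution $\hat x$ of \eqref{eq:plp} satisfies $c^\top\hat x\le c^\top x^k$.

\section{Smart Perturbation as a Relative Error}\label{sec:main}

The following theorem contains the result just quoted, for every $n\ge1$ and whether or not $\mathcal F$ is bounded. It applies in particular to any optimal BFS of the perturbed problem.

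\begin{theorem}\label{thm:main}
Suppose that $x^k$ is on the central path of \eqref{eq:lp} and that $p\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:size}
\|X_kp\|<\frac{\|P_{X_k^{-1}L}(X_kc)\|}{n+\sqrt n+1}.
\end{equation}
Then every optimal solution $\hat x$ of \eqref{eq:plp} satisfies $c^\top\hat x<c^\top x^k$.
\end{theorem}

\begin{proof}
We first normalize. Since $c-s^k\in L^\perp$, replacing $c$ by $s^k$ shifts both objectives by a constant on $\mathcal F$. It also leaves $g$ unchanged, because $X_k(c-s^k)$ is orthogonal to $X_k^{-1}L$. Next, substitute $x=X_ku$ and divide both objectives by $\mu$. This turns $(L,x^k,s^k,p)$ into $(X_k^{-1}L,\,e,\,e,\,X_kp/\mu)$ and divides both sides of \eqref{eq:size} by $\mu$. We may therefore assume that $x^k=c=e$.

Now $g=P_Le$, and with $\varepsilon:=\|p\|$ we have
\begin{equation}\label{eq:normalized}
(n+\sqrt n+1)\,\varepsilon<\gamma\le\|e\|=\sqrt n .
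\end{equation}
Thus $\gamma>0$ and $\varepsilon<1$. The point $z:=e-g/\gamma$ is feasible, because $g/\gamma$ is a unit vector in $L$. It satisfies $\|z\|\le\sqrt n+1$, and $e^\top z=n-\gamma$ since $e^\top g=\gamma^2$. Hence
\begin{equation}\label{eq:chain}
(1-\varepsilon)\,e^\top\hat x
\ \le\ (e+p)^\top\hat x
\ \le\ (e+p)^\top z
\ \le\ n-\gamma+(\sqrt n+1)\,\varepsilon
\ <\ (1-\varepsilon)\,n .
\end{equation}
The four steps use, in order, $p\ge-\varepsilon e$ with $\hat x\ge0$, the optimality of $\hat x$, the Cauchy--Schwarz inequality, and \eqref{eq:normalized}. Dividing by $1-\varepsilon$ gives $c^\top\hat x=e^\top\hat x<n=c^\top x^k$.
\end{proof}

The proof also shows that $\hat x$ exists. Indeed, the normalized cost vector $e+p$ is strictly positive, so the perturbed objective has compact sublevel sets in the nonempty closed set $\mathcal F$.

\section{Extensions}\label{sec:ext}

In this section we reuse the chain \eqref{eq:chain}, first to remove centrality and then to optimize the constant.

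\subsection{Solutions off the Central Path}

Computed iterates are rarely exactly central. If each component of the perturbation is measured against the corresponding dual slack, centrality is not needed.

\begin{proposition}\label{prop:noncentral}
Let $(x^k,s^k)$ be a strictly feasible pair with $\gamma>0$, and let $\Delta:=(s^k)^\top x^k$ be its duality gap. If
\begin{equation}\label{eq:box}
|p_i|\le\frac{\gamma}{2\Delta}\,s^k_i\qquad\text{for }i=1,\dots,n,
\end{equation}
then every optimal solution $\hat x$ of \eqref{eq:plp} satisfies $c^\top\hat x<c^\top x^k$.
\end{proposition}

\begin{proof}
As before, we may assume $c=s^k$. Then $\gamma\le\|X_ks^k\|\le\Delta$, so $\varepsilon:=\gamma/(2\Delta)$ lies in $(0,1/2]$. The point $z:=X_k(e-g/\gamma)$ is feasible, and $c^\top z=\Delta-\gamma=(1-2\varepsilon)\Delta$. Since $(1-\varepsilon)c\le c+p\le(1+\varepsilon)c$,
\[
(1-\varepsilon)\,c^\top\hat x\le(c+p)^\top\hat x\le(c+p)^\top z\le(1+\varepsilon)(1-2\varepsilon)\Delta<(1-\varepsilon)\Delta .
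\]
Therefore $c^\top\hat x<\Delta=c^\top x^k$.
\end{proof}

On the central path, \eqref{eq:box} becomes $\|X_kp\|_\infty\le\gamma/(2n)$. This admits dense perturbations that are about $\sqrt n/2$ times longer than \eqref{eq:size} allows.

\subsection{The Optimal Constant}

The constant in \eqref{eq:size} has the right order of growth, and one more normalization gives its best value. This value coincides with the classical outer radius at the analytic center of a polytope defined by $n$ inequalities \citep{sonnevend,boyd}.

\begin{proposition}\label{prop:sharp}
Let $n\ge2$. Theorem~\ref{thm:main} remains true when the denominator in \eqref{eq:size} is replaced by $R:=\sqrt{n(n-1)}$. For every positive denominator $K<R$, there is an instance that satisfies the resulting hypothesis and has a perturbed optimal solution $\hat x$ with $c^\top\hat x>c^\top x^k$.
\end{proposition}

\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

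\paragraph{The constant $R$ suffices.}
Normalize to $x^k=c=e$ as in the proof of Theorem~\ref{thm:main}. Then $g=P_Le$ and $R\|p\|<\gamma\le\sqrt n$. We will replace $p$ by a perturbation that has the same optimal solutions and whose components sum to zero.

Let $q:=P_L(e+p)$. Since $\|q-g\|\le\|p\|<\gamma/R<\gamma$, the vector $q$ is nonzero and makes an angle $\theta\in[0,\pi/2)$ with $g$. The distance from $g$ to the line $\mathbb Rq$ is $\gamma\sin\theta\le\|q-g\|$. Therefore
\[
\sin\theta<\frac1R\le\frac1{\sqrt n},\qquad\text{and hence}\qquad\tan\theta<\frac1{\sqrt{n-1}} .
\]
Set $v:=q/\|q\|$ and $r:=(\gamma/\cos\theta)\,v-g\in L$. The vector $P_L(e+r)=(\gamma/\cos\theta)\,v$ is a positive multiple of $q$, so $e+r$ and $e+p$ have the same minimizers over $\mathcal F$. Moreover, $e^\top r=g^\top r=0$ and $\|r\|=\gamma\tan\theta$. For every $i$, the Cauchy--Schwarz inequality gives
\[
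|r_i|=|(e_i-e/n)^\top r|\le\frac Rn\,\gamma\tan\theta=:\varepsilon,
\qquad\text{where}\quad
\varepsilon<\frac Rn\cdot\frac{\sqrt n}{\sqrt{n-1}}=1 .
\]
The point $e-v$ is feasible, and so
\[
(1-\varepsilon)\,e^\top\hat x\le(e+r)^\top\hat x\le(e+r)^\top(e-v)
=n-\frac{\gamma}{\cos\theta}<n-R\gamma\tan\theta=(1-\varepsilon)\,n ,
\]
where the strict inequality uses $R\sin\theta<1$. It follows that $e^\top\hat x<n$.

\paragraph{No smaller constant suffices.}
For $t\ge n$, take
\[
x_0=x^k=c=e,\qquad L(t):=\operatorname{span}\{te_1-e,\ e_2\},\qquad
g(t):=P_{L(t)}e,\qquad p(t):=e_2-g(t).
\]
The point $x^k$ is on the central path, with $s^k=e$ and $\mu=1$. Since $c+p(t)-e_2=e-g(t)\in L(t)^\perp$, the perturbed objective equals $x_2$ plus a constant on $\mathcal F$. The feasible point $\hat x:=te_1$ has $\hat x_2=0$ and is therefore optimal. Its original objective value is $t$, whereas $c^\top x^k=n$.

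It remains to check the size of the perturbation. At $t=n$, the vector $d:=ne_1-e$ satisfies $e^\top d=0$, $e_2^\top d=-1$, and $\|d\|^2=R^2$. Hence
\[
g(n)=\frac{R^2e_2+d}{R^2-1},
\]
because this vector lies in $L(n)$ and has the same inner products with $d$ and $e_2$ as $e$ does. Consequently,
\[
\|g(n)\|^2=e^\top g(n)=\frac{R^2}{R^2-1},\qquad
\|p(n)\|^2=\|g(n)\|^2-1=\frac1{R^2-1}.
\]
Thus $K\|p(n)\|<\|g(n)\|$ for every $K<R$. The two vectors spanning $L(t)$ are linearly independent for all $t\ge n$, so $g(t)$ and $p(t)$ are continuous in $t$. For $t$ slightly larger than $n$, we therefore have both $K\|p(t)\|<\|g(t)\|$ and $c^\top\hat x>c^\top x^k$. \qed

\end{document}
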